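# Causal Network Identification from Unordered Snapshots of Bernoulli Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing estimators for Bernoulli Autoregressive (BAR) networks are built from observed transitions. We show that transitions are unnecessary. Consider almost any directed graph on $p$ nodes with prescribed bounded degrees of at least seven, and any signed edge weights of order $a$. A polynomial-time algorithm recovers the graph exactly from $O(a^{-8}\log p)$ snapshots without time stamps, and we prove that this order is optimal in both $a$ and $p$. Feedback is allowed, and the weights need not be weak or generic. Recovery succeeds even though a node and its parents are typically almost uncorrelated within a snapshot. The algorithm reconstructs two unobserved time steps and aligns them by graph isomorphism. We also estimate the weights, determine the only ambiguity of the stationary distribution within the model class, and prove that maximum likelihood estimation from snapshots is strongly consistent up to that ambiguity.

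## I. INTRODUCTION

Causal influence in a network is usually inferred by checking whether the present state of one node predicts the next state of another. Many data sets do not permit this comparison. Sequencing destroys the cell being measured, ecological surveys often visit each site once, and records may lose their time stamps. What remains is a collection of *snapshots*. We ask whether these still determine the directed network, and at what cost.

We study this question for the BAR model of Katselis, Beck and Srikant [2], who analyzed its mixing time and gave a structure estimator using $O(\log^2p)$ consecutive observations. Xie, Katselis, Beck and Srikant [1] proved that the transition matrix determines the parameters and deduced strong consistency of the Maximum Likelihood (ML) estimator. Finite-sample bounds appear in [3], and a recovery threshold for the related voter model appears in [4]. All these methods need ordered data.

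Less is known about snapshots. Dettmer, Nguyen and Berg [5] studied asymmetric Ising models through mean-field expansions and simulations. For linear autoregressions, Young, Yeung and Raftery [6] assume a known noise covariance and a prescribed sparsity pattern, while Liu [7] gives conditions under which two graphs are generically distinguishable. Recke et al. [8] consider non-Gaussian noise on a known graph with all self-loops. They prove generic identifiability if there are no other cycles, and identifiability up to finitely many choices in general. A continuous-time counterpart is given in [9]. These works do not provide exact recovery of an unknown network with feedback from logarithmically many snapshots.

We obtain such a guarantee for a class containing almost all sparse graphs of minimum degree seven, together with a matching lower bound. The idea is as follows. Children of a common parent have correlation of order $a^2$. This reveals the set of children of each parent, but not which node that parent is. Correlations of order $a^4$ between cousins reveal the preceding time step in the same anonymous form. Both steps are copies of one bipartite graph, so an isomorphism between them identifies the parents.

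The reconstruction of one step adapts tetrad tests for latent variable models [10], [11] and the Dantzig selector [12]. Layerwise recovery of sparse hidden networks appears in [13], [14]. To our knowledge, the alignment of successive layers to identify causes and the $a^{-8}$ law are new.

Section II defines the model class, and Section III studies its correlations. Sections IV and V construct the estimator; the main result is Theorem 3. Section VI treats ML estimation, and Section VII proves the lower bound. Section VIII covers nonlinear update rules, and Section IX concludes.

**Notation**: $[p]=\{1,\dots,p\}$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. The operator $\operatorname{off}$ sets the diagonal to zero, and $\operatorname{sgn}$ acts entrywise. A signed permutation matrix has one nonzero entry, equal to $\pm1$, in each row and column.

## II. THE BAR MODEL AND THE SNAPSHOT PROBLEM

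Let $\mathbf X(k)\in\{0,1\}^p$ be the state at time $k$ and put $\mathbf S(k)=2\mathbf X(k)-\mathbf 1$. In the generic BAR model, the entries of $\mathbf S(k+1)$ are independent given the past, with

$$
E[\mathbf S(k+1)\mid \mathbf S(k)]=\mathbf A\mathbf S(k)+\mathbf h,\qquad h_i=b_i(2\rho_i-1),\qquad b_i=1-\sum_j|a_{ij}|. \tag{1}
$$

Here $\mathbf A$ is the signed weight matrix, denoted $\bar{\mathbf A}$ in [1]. The graph $\mathcal G$ has an edge from the parent $j$ to the child $i$ when $a_{ij}\ne0$. We write $\theta=(\mathbf A,\boldsymbol\rho)$ and denote the stationary distribution by $\pi(\theta)$.

Fix integers $d,s\ge1$ and numbers $\kappa\ge1$, $b_{\min}\in(0,1)$, $\rho_{\min}\in(0,1/2]$. Unless stated otherwise, *constants*, including those in $O(\cdot)$, depend only on these five quantities. We assume

$$
b_i\ge b_{\min},\qquad \rho_i\in[\rho_{\min},1-\rho_{\min}],\qquad a\le|a_{ij}|\le\kappa a\ \text{ on edges}. \tag{2}
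$$

Every conditional Bernoulli parameter then lies in $[\beta,1-\beta]$, where $\beta=b_{\min}\rho_{\min}$. Put $\nu=4\beta(1-\beta)$.

The data are $n$ snapshots. They are either independent samples from $\pi(\theta)$, or the states of one arbitrarily initialized trajectory at distinct, deterministic, unknown times. The estimator sees only the number $N_{\mathbf u}$ of occurrences of each state $\mathbf u$.

For an integer $L\ge4$, the *unrolled graph* $\mathcal U$ has vertices $(i,t)$, $0\le t\le L$, representing node $i$ at time $-t$. We call $t$ the depth. The vertex $(j,t+1)$ is a parent of $(i,t)$ when $a_{ij}\ne0$. We abbreviate $(i,0)$ to $i$ and $(j,1)$ to $j'$.

Two vertices are *related* if they have a common ancestor in $\mathcal U$, where each vertex counts as its own ancestor. Node $i$ is *regular* if $(i,0)$ lies on no undirected cycle of $\mathcal U$ of length at most $6L$. We call $\mathcal G$ *admissible* if:

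- **(A1)** All in- and out-degrees are at most $d$, and every node has at least $2s+1$ regular children.
- **(A2)** Every node is related to at most $s$ irregular nodes other than itself.
- **(A3)** The bipartite graph $\mathcal B$ formed by depths $0$ and $1$ is connected and has no nontrivial automorphism preserving its two sides.

Let $\Theta_a$ be the compact set of parameters that satisfy (2) and have an admissible graph.

**Theorem 1.** *Fix $L$, $d\ge7$ and $s=2$. Prescribe in- and out-degrees in $[7,d]$ with equal sums. A uniformly random directed graph with these degrees, loops allowed, is admissible with probability tending to one as $p\to\infty$.*

*Proof:* Let $N\ge7p$ be the number of edges. Generate $\mathcal B$ by uniformly matching the $N$ half-edges on its two sides. For bounded degrees, the result is simple with probability bounded away from zero [15], and it is uniform conditional on being simple. It therefore suffices to bound failure probabilities for the matching.

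***Proof of (A1) and (A2)***: A fixed set of $m$ edges is present with probability $O_m(p^{-m})$. Hence, with probability $1-O_L(1/p)$, no connected undirected subgraph of $\mathcal G$ with at most $24L$ edges has more edges than vertices. Assume this event.

Suppose $k$ is related to three other irregular nodes. Let $H\subset\mathcal U$ be the union of a short cycle through each of them and three walks joining them to $k$ through common ancestors. Then $H$ is connected and has at most $24L$ edges.

The interiors of these walks have positive depth. Thus, after the three nodes are deleted, the component of $k$ is adjacent to all three. This is impossible if they lie on the only cycle of $H$. So $H$ has two independent cycles.

The projection $H\to\mathcal G$ is locally injective, and such maps are injective on fundamental groups [16]. Its image therefore also has two independent cycles, a contradiction. This proves (A2). The children of a node are pairwise related, so (A2) shows first that one of them is regular, and then that at most two are irregular. This proves (A1).

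***Proof of connectivity***: A component with $m\le N/2$ edges has at most $m/7$ vertices on each side. There are at most $(eN/m)^{2m/7}$ choices of these vertices, and their half-edges are matched to each other with probability $\binom Nm^{-1}$. The probability of disconnection is thus at most

$$
\sum_{7\le m\le N/2}\left[e^{2/7}(m/N)^{5/7}\right]^m=o(1),
$$

since the bracket is below $0.82$ and tends to zero for fixed $m$.

***Proof of asymmetry***: Consider a pair of permutations of the two sides, and let $m\ge2$ be the larger of their numbers of moved vertices. There are at most $4p^{2m}$ such pairs. Let $\tau$ be a member of the pair that moves $m$ vertices. Choose a set $V$ of at least $m/3$ vertices with $V\cap\tau V=\emptyset$.

For an automorphism, $V$ and $\tau V$ carry the same number $D\in[7m/3,N/2]$ of half-edges. Once the matching at $V$ is exposed, each half-edge at $\tau V$ has at most $d^2$ permissible partners. The probability of an automorphism is therefore at most

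$$
\frac{d^{2D}}{(N-D)\cdots(N-2D+1)}\le\left(\frac{ed^2}{N-D}\right)^D\le(d^2/p)^{7m/3}
$$

for $p\ge d^2$. Finally, $\sum_{m\ge2}4(d^{14/3}p^{-1/3})^m=o(1)$. ∎

**Remark**: Some branching and some asymmetry are necessary. If every node has at most one child and $\boldsymbol\rho=\frac12\mathbf 1$, then $\pi$ is uniform. If a permutation matrix $\mathbf P$ commutes with $\mathbf A$ and fixes $\boldsymbol\rho$, then it preserves $\pi$, so $(\mathbf{AP},\boldsymbol\rho)$ has the same stationary distribution as $\theta$.

## III. CORRELATIONS OF THE STATIONARY CHAIN

For vertices $x,y$ of depth at most one, let $\Gamma(x,y)$ be the correlation of their states in the stationary chain. Define

$$
C_{ik}=\Gamma(i,k)=\Gamma(i',k'),\qquad M_{kj}=\Gamma(k,j').
$$

Let $\sigma_i^2=\operatorname{Var}(S_i)\in[\nu,1]$, and let $\mathbf F$ have entries $f_{ij}=a_{ij}\sigma_j/\sigma_i$. On edges, $\alpha\le|f_{ij}|\le\lambda\alpha$, where $\alpha=\sqrt\nu\,a$ and $\lambda=\kappa/\nu$. Put

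$$
\eta=(d\kappa a)^4(1-b_{\min})^{L-4}. \tag{3}
$$

The implied constants in Sections III–V do not depend on $L$.

**Lemma 1.** *For vertices of depth at most one:*

- **(P1)** $\mathbf C\succeq\nu\mathbf I$.
- **(P2)** $\Gamma(x,y)=O(\eta)$ *if $x$ and $y$ are unrelated.*
- **(P3)** $\Gamma(i,x)=\sum_jf_{ij}\Gamma(j',x)+O(\eta)$ *for $x\ne i$.*

*For the BAR model, (P3) holds without the error term.*

*Proof:* The conditional covariance of $\mathbf S(0)$ given $\mathbf S(-1)$ is at least $\nu\mathbf I$, which gives (P1). By conditional independence, $S_i(0)$ can be replaced by its conditional mean when computing its covariance with the state at $x\neq i$. This gives (P3).

Generate each update by comparing its Bernoulli parameter with an independent uniform variable. Two copies driven by the same uniforms disagree at any given node after $t$ steps with probability at most $r^t$, by induction, where

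$$
r=\max_i\sum_j|a_{ij}|\le\min\{d\kappa a,\,1-b_{\min}\}.
$$

Start a *truncated copy* from a fixed state at time $-L-1$. At a vertex of depth at most one, it differs from the stationary copy with probability at most $r^L\le\eta$. Its state depends only on the uniforms at the ancestors of that vertex. Unrelated vertices are therefore independent in the truncated copy, which gives (P2). ∎

These properties imply

$$
M_{kj}=O(a),\qquad C_{kl}=O(a^2),\qquad |C_{kl}|\le1-\nu\qquad(k\ne l). \tag{4}
$$

**Remark**: If the endpoints of an edge of $\mathcal G$ are related, that edge lies on a closed walk of odd length at most $2L+1$. In Theorem 1, the expected number of such edges is bounded for each $L$. By (P2), almost every parent–child pair is nearly uncorrelated.

**Lemma 2.** *There is a constant $K'$ such that, for $\delta\in(0,1)$ and $n\ge K'\log(p/\delta)$, all empirical correlations and standard deviations have error at most $\varepsilon_n=K'\sqrt{\log(p/\delta)/n}$ with probability at least $1-\delta$.*

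*Proof:* Let $g$ be $S_i$ or $S_iS_k$. By the coupling above, its expectation after $t$ steps varies by at most $4(1-b_{\min})^t$ over initial states. For trajectory data, the sum of $g$ over the snapshots therefore has bias at most $4/b_{\min}$, and its Doob martingale has increments at most $4/b_{\min}$. Apply Azuma's inequality and a union bound. For independent data, use Hoeffding's inequality. Since $\sigma_i^2\ge\nu$, the bounds transfer from moments to correlations and standard deviations. ∎

**Lemma 3.** *Let $i$ be regular, and let $x,y\ne i$ have depth at most one and be related to $i$. Exactly one parent of $i$ in $\mathcal U$ is related to $x$; call it the gate $g(i,x)$. If $x$ and $y$ are related, then $g(i,x)=g(i,y)$.*

*Proof:* A common ancestor of $i$ and $x$ is an ancestor of some parent of $i$, which proves existence. Suppose that distinct parents $j',l'$ are related to $x,y$, respectively, where $x,y$ are related or equal. Passing through common ancestors gives a walk from $j'$ to $x$ to $y$ to $l'$. It avoids $i$ and has length at most $6L-2$. Thus $i$ lies on a cycle of length at most $6L$, a contradiction. ∎

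Consequently, if $i$ is a regular child of $j$ and $x\ne i$ is related to $j'$, then

$$
\Gamma(i,x)=f_{ij}\Gamma(j',x)+O(\eta). \tag{5}
$$

If $i\ne k$ are regular children of $j,l$, respectively, and $j',l'$ are related or equal, two applications of (5) give

$$
C_{ik}=f_{ij}f_{kl}C_{jl}+O(\eta). \tag{6}
$$

## IV. RECONSTRUCTION OF ONE HIDDEN TIME STEP

**Theorem 2.** *There are constants $c_0>0$, $K_0\ge1$ and a polynomial-time algorithm with the following property. Assume (A1), (A2) and (P1)–(P3). Given $a$, a number $\varepsilon\in[\eta,c_0a^2]$ and a symmetric matrix $\hat{\mathbf C}$ with $\|\hat{\mathbf C}-\mathbf C\|_{\max}\le\varepsilon$, it returns $\hat{\mathbf F}$ and a symmetric $\hat{\mathbf C}^+$ such that*

$$
\operatorname{sgn}\hat{\mathbf F}=\operatorname{sgn}(\mathbf F\boldsymbol\Pi),\qquad
\|\hat{\mathbf F}-\mathbf F\boldsymbol\Pi\|_{\max}\le\frac{K_0\varepsilon}{a},\qquad
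\|\hat{\mathbf C}^+-\boldsymbol\Pi^\top\mathbf C\boldsymbol\Pi\|_{\max}\le\frac{K_0\varepsilon}{a^2}
$$

*for some signed permutation matrix $\boldsymbol\Pi$.*

*Proof:* Put $\omega=\varepsilon/a^2\le c_0$, with $c_0$ sufficiently small. Write $u\approx v$ for $u=v(1+O(\omega))$. Call a pair *visible* if its entry in $\hat{\mathbf C}$ has magnitude at least $\alpha^2/(4\lambda)$. By (P2), visible pairs are related. The proof has four parts.

***Step 1: A sibling test***. Accept $\{i,k\}$ if $|\hat C_{ik}|\ge\alpha^2/2$ and

$$
\left|\frac{\hat C_{iv}\hat C_{ku}}{\hat C_{iu}\hat C_{kv}}\right|>1-\frac\nu2 \tag{7}
$$

for all $u,v\notin\{i,k\}$ for which the four pairs in (7) are visible. We claim that two regular nodes are accepted exactly when they share a parent.

Suppose they share the parent $j$. By (6), $|\hat C_{ik}|\ge\alpha^2/2$. If $u$ is visible from both, Lemma 3 gives $g(i,u)=g(i,k)=j'$, and similarly $g(k,u)=j'$. Then (5) gives $\hat C_{iu}/\hat C_{ku}\approx f_{ij}/f_{kj}$. The ratio in (7) is thus $1+O(\omega)$, and the pair is accepted.

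Suppose they share no parent but $|\hat C_{ik}|\ge\alpha^2/2$. Put $j'=g(i,k)$ and $l'=g(k,j')$, so that $j\ne l$. Choose regular children $u\ne i$ of $j$ and $v\ne k$ of $l$. Neither belongs to $\{i,k\}$. By (6), up to errors $O(\varepsilon)$,

$$
\hat C_{iu}=f_{ij}f_{uj},\quad \hat C_{kv}=f_{kl}f_{vl},\quad
\hat C_{ku}=f_{kl}f_{uj}C_{jl},\quad \hat C_{iv}=f_{ij}f_{vl}C_{jl}.
$$

The last two have magnitude at least $|\hat C_{ik}|/\lambda-O(\varepsilon)$, so all four pairs are visible. The ratio in (7) is $\approx C_{jl}^2\le1-\nu$, and the pair is rejected.

***Step 2: Families***. A *family* is a set $Q$ of $2s+1$ nodes whose pairs are all accepted. Its members are pairwise related. By (A2), one of them is regular, and hence at least $s+1$ are regular.

A regular member has the same gate toward all other members, by Lemma 3. Any two regular members share a parent, which is the gate of each toward the other. All regular members therefore have the same gate $j'$, and every member is related to $j'$. Call $j$ the *head* of $Q$. By (A1), every node heads some family.

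For $i\in Q$, define $v_i=v_i^Q$ by

$$
v_i^2=\operatorname*{median}_{\{k,l\}\subset Q\setminus\{i\}}\left|\hat C_{ik}\hat C_{il}/\hat C_{kl}\right|.
$$

To fix the signs, choose $i_0\in Q$, take $v_{i_0}>0$, and give every other $v_i$ the sign of $\hat C_{ii_0}$. By acceptance and (4), $1/|v_i|=O(1/a)$ for all $i\in Q$.

By (5), $M_{ij}\approx f_{ij}$ for regular $i\in Q$. Also, $\hat C_{kl}\approx M_{kj}M_{lj}$ whenever at least one of two distinct members $k,l$ is regular. At most $\binom s2$ of the $\binom{2s}2$ pairs in the median consist of two irregular nodes, and this is fewer than half. Hence, with $\zeta_Q=\operatorname{sgn}M_{i_0j}$,

$$
v_i\approx\zeta_Qf_{ij}\qquad\text{for regular }i\in Q. \tag{8}
$$

***Step 3: Correlations of the hidden parents***. Let $x$ have depth at most one and let $\tau\ge\eta$. Suppose $y_i=\Gamma(i,x)+O(\tau)$ for $i\in Q\setminus\{x\}$, and put $y_x=v_x^2$ if $x\in Q$. We claim that

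$$
\operatorname*{median}_{i\in Q}\frac{y_i}{v_i}=\zeta_Q\Gamma(j',x)(1+O(\omega))+O(\tau/a). \tag{9}
$$

If $x$ is related to $j'$, every regular member gives a ratio of this form, by (5) and (8). These members are a majority.

Otherwise, $x\notin Q$ and $\Gamma(j',x)=O(\eta)$. It suffices to show that a majority of $Q$ is unrelated to $x$. This is clear if no regular member is related to $x$. If a regular member $i$ is related to $x$, no other member $k$ can be, since Lemma 3 would give $g(i,x)=g(i,k)=j'$. This proves (9).

Apply (9) with $x=k$ and $y_i=\hat C_{ik}$ for $i\ne k$. By (4), we obtain

$$
\hat M_{kQ}=\zeta_QM_{kj}+O(\varepsilon/a)\qquad\text{for every node }k.
$$

Next let $R$ be a family with head $l$. Applying (9) to $R$, with $x=j'$ and $y_k=\zeta_Q\hat M_{kQ}$, gives

$$
\hat C^+_{QR}:=\operatorname*{median}_{k\in R}\frac{\hat M_{kQ}}{v_k^R}=\zeta_Q\zeta_RC_{jl}+O(\omega).
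$$

By (4), the two heads coincide exactly when $|\hat C^+_{QR}|>1-\nu/2$. Keep one family per head and symmetrize $\hat{\mathbf C}^+$. Let column $Q$ of $\boldsymbol\Pi$ be $\zeta_Q$ times the coordinate vector of the head of $Q$. The bound on $\hat{\mathbf C}^+$ follows, and (P3) gives $\hat{\mathbf M}=\mathbf{FC}\boldsymbol\Pi+O(\varepsilon/a)$ entrywise.

***Step 4: Edges***. Let $\mathbf f^*$ and $\hat{\mathbf m}$ be the $k$-th rows of $\mathbf F\boldsymbol\Pi$ and $\hat{\mathbf M}$, written as columns. Solve the linear program

$$
\min\|\mathbf f\|_1\quad\text{subject to}\quad\|\hat{\mathbf C}^+\mathbf f-\hat{\mathbf m}\|_\infty\le K_1\varepsilon/a.
$$

Since $\|\mathbf f^*\|_1=O(a)$, a large enough constant $K_1$ makes $\mathbf f^*$ feasible. The minimizer then has no larger $\ell_1$ norm. As $\mathbf f^*$ is $d$-sparse, the error $\mathbf z=\mathbf f-\mathbf f^*$ satisfies

$$
\|\mathbf z\|_1\le2\sqrt d\,\|\mathbf z\|_2,\qquad \|\boldsymbol\Pi^\top\mathbf C\boldsymbol\Pi\mathbf z\|_\infty=O(\varepsilon/a).
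$$

By (P1), $\nu\|\mathbf z\|_2^2\le\|\mathbf z\|_1\,O(\varepsilon/a)$. Thus $\|\mathbf z\|_2=O(\varepsilon/a)<\alpha/2$. Setting entries of magnitude below $\alpha/2$ to zero gives the required row of $\hat{\mathbf F}$, whether or not $k$ is regular.

There are at most $p^{2s+1}$ families, so all steps take polynomial time. ∎

## V. IDENTIFICATION OF THE NETWORK

Theorem 2 leaves $p!$ possible assignments of the hidden parents to the nodes. Stationarity selects the correct one.

**Theorem 3.** *There are constants $L,K$ and an estimator, given $a$ and running in time polynomial in $p$ and $n$, such that the following holds. For every $\theta\in\Theta_a$ and $\delta\in(0,1)$, if*

$$
n\ge Ka^{-8}\log(p/\delta),
$$

*then with probability at least $1-\delta$ the estimate $\hat{\mathbf A}$ has exactly the graph $\mathcal G$, and*

$$
\min_{\zeta=\pm1}\|\hat{\mathbf A}-\zeta\mathbf A\|_{\max}\le\frac Ka\sqrt{\frac{\log(p/\delta)}n}.
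$$

*Proof:* Take a sufficiently small constant $c_1\le c_0/K_0$. By (3), we can choose $L$, independently of $a$ and $p$, so that $\eta\le c_1a^4$. This value of $L$ is used from now on. Choose $K$ so that $\varepsilon_n\le c_1a^4$, and assume the event of Lemma 2.

***Recovery of the graph***: Apply Theorem 2 to the empirical correlation matrix $\hat{\mathbf C}$ with $\varepsilon=c_1a^4$. We obtain $\hat{\mathbf F}$, the sign pattern $\mathbf E_1=\operatorname{sgn}(\mathbf F\boldsymbol\Pi)$, and $\hat{\mathbf C}^+$.

The matrix $\boldsymbol\Pi^\top\mathbf C\boldsymbol\Pi$ is the correlation matrix of the process $\boldsymbol\Pi^\top\mathbf S(k)$. This process satisfies the same hypotheses, with normalized weights $\boldsymbol\Pi^\top\mathbf F\boldsymbol\Pi$. We may therefore apply Theorem 2 again, to $\hat{\mathbf C}^+$ with $\varepsilon=K_0c_1a^2$. The resulting sign pattern is

$$
\mathbf E_2=\boldsymbol\Pi^\top\mathbf E_1\boldsymbol\Pi_2 \tag{10}
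$$

for another signed permutation matrix $\boldsymbol\Pi_2$.

Both $\mathbf E_1$ and $\mathbf E_2$ are known, and both are supported on copies of $\mathcal B$. By (A3), there is exactly one side-preserving isomorphism between these copies. Isomorphisms of vertex-colored graphs of bounded degree can be found in polynomial time [17]. This determines $\boldsymbol\Pi$ and $\boldsymbol\Pi_2$ apart from the signs of their entries.

Each edge in (10) then specifies the product of the signs at its endpoints. Since $\mathcal B$ is connected, we obtain $\hat{\boldsymbol\Pi}=\pm\boldsymbol\Pi$. The matrix $\mathbf F_0=\hat{\mathbf F}\hat{\boldsymbol\Pi}^\top$ has graph $\mathcal G$ and is within $O(c_1a^3)$ of $\pm\mathbf F$. The remaining argument is unchanged by $\mathbf F\mapsto-\mathbf F$, so assume the plus sign.

***A stability bound***: The exact form of (P3) gives $\mathbf M=\mathbf{FC}$ and $\operatorname{off}(\mathbf{FCF}^\top-\mathbf C)=0$. For $\boldsymbol\Delta$ supported on the edges of $\mathcal G$, put $\mathcal L\boldsymbol\Delta=\operatorname{off}(\boldsymbol\Delta\mathbf{CF}^\top+\mathbf{FC}\boldsymbol\Delta^\top)$. We claim that

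$$
\|\boldsymbol\Delta\|_{\max}=O\left(\|\mathcal L\boldsymbol\Delta\|_{\max}/a\right). \tag{11}
$$

Let $\xi=\|\mathcal L\boldsymbol\Delta\|_{\max}+\eta\|\boldsymbol\Delta\|_{\max}$. For distinct regular children $i,k$ of $j$, Lemma 3, (P2) and (5) give

$$
\Delta_{ij}f_{kj}+\Delta_{kj}f_{ij}=O(\xi).
$$

Divide by $f_{ij}f_{kj}$ and solve the three equations belonging to three regular children. This shows that $\Delta_{ij}=O(\xi/a)$ for every regular $i$.

Now let $k$ be any node, with parent set $J$. For $j\in J$, choose a regular child $i\ne k$ of $j$. The $(i,k)$ entry of $\mathcal L\boldsymbol\Delta$, the bound just proved and (4) give $\sum_{l\in J}\Delta_{kl}M_{il}=O(\xi)$. No parent of $i$ other than $j'$ is related to $k$, so $M_{il}=f_{ij}C_{jl}+O(\eta)$ for $l\in J$. Thus

$$
\sum_{l\in J}C_{jl}\Delta_{kl}=O(\xi/a)\qquad\text{for all }j\in J.
$$

By (P1), $\|\boldsymbol\Delta\|_{\max}=O(\xi/a)$. Since $\eta/a\le c_1$, the term containing $\eta$ can be absorbed, proving (11).

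***Refinement of the weights***: Define $\mathcal L_t$ like $\mathcal L$, using $\mathbf F_t$ and $\hat{\mathbf C}$. Set $\mathbf F_{t+1}=\mathbf F_t+\boldsymbol\Delta_t$, where $\boldsymbol\Delta_t$ minimizes

$$
\left\|\operatorname{off}(\mathbf F_t\hat{\mathbf C}\mathbf F_t^\top-\hat{\mathbf C})+\mathcal L_t\boldsymbol\Delta\right\|_{\max}
$$

over matrices supported on $\mathcal G$. This is a linear program.

Let $e_t=\|\mathbf F_t-\mathbf F\|_{\max}$. The operators $\mathcal L_t$ and $\mathcal L$ differ by $O(e_t+a\varepsilon_n)$ in the norm induced by $\|\cdot\|_{\max}$. Hence (11) also holds for $\mathcal L_t$ while $e_t/a$ is below a small constant. The choice $\boldsymbol\Delta=\mathbf F-\mathbf F_t$ has objective value $O(\varepsilon_n+e_t^2)$. Therefore

$$
e_{t+1}=O\left((\varepsilon_n+e_t^2)/a\right)\le e_t/2+O(\varepsilon_n/a).
$$

For small $c_1$, the condition on $e_t/a$ holds initially and is preserved. After $t=\lceil\log_2n\rceil$ iterations, $e_t=O(\varepsilon_n/a)$. Rounding the iterates to precision $1/n$ does not affect this bound. Finally, set $\hat a_{ij}=(\mathbf F_t)_{ij}\hat\sigma_i/\hat\sigma_j$. ∎

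**Remark**: For the BAR model with positive correlations only, $\mathbf A\ge0$ fixes the remaining sign.

## VI. MAXIMUM LIKELIHOOD ESTIMATION

The consistency proof in [1] rests on injectivity of the map from parameters to transition matrices. On $\Theta_a$, the stationary distribution is enough. Define

$$
\hat\theta_n\in\arg\max_{\theta\in\Theta_a}\sum_{\mathbf u}N_{\mathbf u}\log\pi_{\mathbf u}(\theta).
$$

This is the ML estimator for independent snapshots, and we use it for both sampling schemes.

**Theorem 4.** *Distinct $\theta,\tilde\theta\in\Theta_a$ have the same stationary distribution if and only if $\tilde{\mathbf A}=-\mathbf A$ and $\tilde{\boldsymbol\rho}=\boldsymbol\rho=\frac12\mathbf 1$. If the true parameter has some $\rho_i\ne1/2$, then $\hat\theta_n$ is strongly consistent. Otherwise it is strongly consistent up to the sign of $\mathbf A$.*

*Proof:* ***Identifiability***: Suppose $\pi(\theta)=\pi(\tilde\theta)$. Run the procedure of Theorem 3 on the common exact moments, without rounding, and let $t\to\infty$. This gives $\tilde{\mathbf A}=\pm\mathbf A$. Put $\mathbf m=E_\pi\mathbf S$. Since $\mathbf h=(\mathbf I-\mathbf A)\mathbf m$, the plus sign forces $\tilde\theta=\theta$.

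Suppose $\tilde{\mathbf A}=-\mathbf A$. Let $Z_i=(S_i-m_i)/\sigma_i$ and $T_{ikl}=E_\pi[Z_iZ_kZ_l]$. For distinct $i,k,l$, conditional independence gives

$$
T_{ikl}=\sum_{u,v,w}f_{iu}f_{kv}f_{lw}T_{uvw}. \tag{12}
$$

The same equation holds with $-\mathbf F$, so every third moment with distinct indices vanishes.

Take three regular children $i,k,l$ of a node $j$. By Lemma 3, only $j$ can occur as a repeated index in (12), and their other parents $u$ satisfy $C_{ju}=O(\eta)$. Moreover, $Z_j^2=1+\gamma_jZ_j$ with $\gamma_j=-2m_j/\sigma_j$, so $T_{jju}=\gamma_jC_{ju}$. Equation (12) becomes

$$
0=\gamma_jf_{ij}f_{kj}f_{lj}(1+O(\eta)).
$$

As $\eta\le c_1$ is small, $\mathbf m=\mathbf 0$, and therefore $\tilde{\boldsymbol\rho}=\boldsymbol\rho=\frac12\mathbf 1$. Conversely, if $\mathbf h=\mathbf 0$, then $\pi$ is invariant under $\mathbf S\mapsto-\mathbf S$ and is also stationary for $-\mathbf A$.

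***Consistency***: The argument of Lemma 2, applied to state indicators for fixed $p$, and the Borel–Cantelli lemma give $N_{\mathbf u}/n\to\pi_{\mathbf u}(\theta)$ almost surely. Each $\pi_{\mathbf u}$ is continuous and positive on the compact set $\Theta_a$, so the normalized objective converges uniformly. Every limit point $\theta^*$ of $\hat\theta_n$ thus satisfies $D_{\rm KL}(\pi(\theta)\|\pi(\theta^*))=0$. The first part completes the proof. ∎

## VII. A MATCHING LOWER BOUND

With ordered data, $\mathbf M$ can be estimated directly, and Step 4 of Theorem 2 needs accuracy only of order $a$. This corresponds to $a^{-2}\log p$ observations. The additional factor $a^{-6}$ for snapshots is unavoidable.

**Theorem 5.** *Let $d\ge7$, $s=2$ and $da\le1-b_{\min}$. There are constants $c>0$ and $p_0$ such that, for $p\ge p_0$, every estimator of $\mathcal G$ from $n\le ca^{-8}\log p$ independent snapshots fails with probability at least $1/2$ for some $\theta\in\Theta_a$ with positive weights.*

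*Proof:* ***The hypotheses***: A uniformly random $d$-regular adjacency matrix remains uniform when its columns are permuted. By Theorem 1 and averaging, there is such a matrix $\mathbf E$ for which $\mathbf{EP}$ is admissible for at least $p!/2$ permutation matrices $\mathbf P$. These graphs are distinct by (A3). Take $\mathbf A=a\mathbf{EP}$ and $\mathbf h=\mathbf 0$.

Let $\mu_T$ be the law of $\mathbf S(T)$ when $\mathbf S(0)$ is uniform. Then $\mu_1$ does not depend on $\mathbf P$, and $\mu_T\to\pi$. We compare $\mu_T$ with $\mu_1$ as functions of $a$.

***Agreement modulo $a^4$***: For $I\subset[p]$, the moment $\chi_t(I)=E\prod_{i\in I}S_i(t)$ is a polynomial in $a$. Conditional independence gives

$$
\chi_t(I)=a^{|I|}\sum_Jn_{IJ}\,\chi_{t-1}(J),
$$

with integers $n_{IJ}$ independent of $a$ and $t$. Singleton moments vanish. Thus $a^2$ divides $\chi_t(J)-\chi_0(J)$ for all $J$ and $t$. One more application shows that $a^4$ divides $\chi_T(I)-\chi_1(I)$. All probabilities under $\mu_T$ and $\mu_1$ therefore agree modulo $a^4$.

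***A bound independent of $p$ and $T$***: We use a Dobrushin-type induction [18]. For $v=(i,t)$ with $1\le t\le T$, put $\phi_v=S_i(t)(\mathbf{AS}(t-1))_i$. Fix $\mathbf S(T)=\mathbf x$, and define

$$
\Xi_W=E_0\prod_{v\in W}(1+\phi_v),
$$

where $E_0$ averages all earlier variables as independent uniform signs. Join two factors when they share a variable. This graph has degree at most $D=d(d+1)$, and $|\phi_v|\le d|a|$.

We claim that for complex $|a|\le a_0:=1/(edD^2(D+3))$, every $\Xi_W$ is nonzero and

$$
\left|\Xi_W/\Xi_{W\setminus v}-1\right|\le1/(D+2)\qquad(v\in W). \tag{13}
$$

Expand the product and group its terms by the connected set $H$ of selected factors that contains $v$. This gives

$$
\Xi_W-\Xi_{W\setminus v}=\sum_{H\ni v}\Big(E_0\prod_{u\in H}\phi_u\Big)\,\Xi_{W\setminus N[H]},
$$

where $N[H]$ consists of $H$ and its neighbors. By induction on $|W|$, removing factors one at a time,

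$$
\left|\Xi_{W\setminus N[H]}/\Xi_{W\setminus v}\right|\le\left(1+\tfrac1{D+1}\right)^{(D+1)|H|}\le e^{|H|}.
$$

There are at most $D^{2m}$ connected sets of size $m$ containing $v$. The left side of (13) is thus at most $\sum_{m\ge1}(D+3)^{-m}=1/(D+2)$, proving the claim.

Let $W_i$ consist of all factors before time $T$ and the first $i$ factors at time $T$. Then $\mu_T(x_1,\dots,x_i)=2^{-i}\Xi_{W_i}$. By (13), the conditional probability $\mu_T(x_i\mid x_{<i})$ is analytic and within $1/4$ of $1/2$ on the disc $|a|\le a_0$. Its difference from $\mu_1(x_i\mid x_{<i})$ has a zero of order at least four at $a=0$. The Schwarz lemma gives

$$
|\mu_T(x_i\mid x_{<i})-\mu_1(x_i\mid x_{<i})|\le(|a|/a_0)^4.
$$

***Completion of the proof***: For real $0<a\le a_0$, use the chain rule, bound each conditional divergence by the chi-squared divergence, and let $T\to\infty$. We obtain

$$
D_{\rm KL}(\pi\|\mu_1)\le8p(a/a_0)^8.
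$$

For $a>a_0$, the same bound holds with the uniform law in place of $\mu_1$, since that divergence is at most $p\log2$. In both cases the reference law is common to all hypotheses. By Fano's inequality, the worst-case error probability is at least

$$
1-\frac{8np(a/a_0)^8+\log2}{\log(p!/2)},
$$

which exceeds $1/2$ for small $c$ and large $p$. ∎

**Remark**: All hypotheses in this proof have the same sets of siblings. The cost $a^{-8}\log p$ arises from identifying their parents.

## VIII. MONOTONE UPDATE RULES

Graph recovery does not require linearity. Let the nodes update conditionally independently, with unknown probabilities

$$
P(X_i(k+1)=1\mid\mathbf X(k)=\mathbf x)=\psi_i(\mathbf x)\in[\beta,1-\beta].
$$

Assume that $\psi_i$ depends only on the parents of $i$ and is nondecreasing or nonincreasing in each of them. Let $a_{ij}$ now denote the largest change in $\psi_i$ caused by flipping $x_j$. Assume $a\le a_{ij}\le\kappa a$ on edges and $\sum_ja_{ij}\le1-b_{\min}$. Logistic and noisy-OR rules satisfying these bounds are examples.

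**Theorem 6.** *After adjusting the constants, the graph recovery guarantee of Theorem 3 holds for these models whenever $\mathcal G$ is admissible and all its nodes are regular.*

*Proof:* The proofs of (P1), (P2) and Lemma 2 are unchanged. For a parent $j$ of $i$, write $2\psi_i-1=u+wS_j$, where $u$ and $w$ are bounded functions of the other parents. The function $w$ does not change sign, and $|w|\le\kappa a$. Also, $|w|\ge a$ on a configuration of probability at least $\beta^{d-1}$. Hence $f_{ij}=E[w]\sigma_j/\sigma_i$ satisfies $\alpha\le|f_{ij}|\le\lambda\alpha$, with $\alpha=\beta^{d-1}\sqrt\nu\,a$ and a constant $\lambda$.

It remains to verify (P3). If $x$ is unrelated to $i$, both sides are $O(\eta)$. Otherwise let $j'=g(i,x)$. By Lemma 3, the other parents of $i$ are unrelated to both $j'$ and $x$. In the truncated copy, $(u,w)$ is therefore independent of the pair of states at $j'$ and $x$. Replacing $S_i(0)$ by its conditional mean and then by the truncated version gives

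$$
\Gamma(i,x)=f_{ij}\Gamma(j',x)+O(\eta).
$$

The other terms of (P3) are $O(\eta)$. Theorem 2 and the first part of the proof of Theorem 3 now apply. ∎

## IX. CONCLUSIONS

For almost every bounded-degree graph of minimum degree seven, unordered snapshots of a BAR process determine its causal network. The minimax number of snapshots is $\Theta(a^{-8}\log p)$, and a polynomial-time algorithm attains it.

Identifiability is established within the admissible class, which excludes networks with a self-loop at every node. The constants have not been optimized, and the exponent of the running time depends on the degree bound. Arbitrary self-loops, nodes with fewer than three children, and the sharp dependence on $d$ remain open.

## REFERENCES

[1] X. Xie, D. Katselis, C. L. Beck and R. Srikant, "On the consistency of maximum likelihood estimators for causal network identification," arXiv:2010.08870, 2020.

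[2] D. Katselis, C. L. Beck and R. Srikant, "Mixing times and structural inference for Bernoulli autoregressive processes," arXiv:1612.06061, 2016.

[3] X. Xie, *System Identification for the BAR Model: Algorithms, Consistency and Sample Complexity*, Ph.D. dissertation, University of Illinois at Urbana-Champaign, 2022.

[4] H. Du, S. Ha and O. Solé-Pi, "Sharp threshold for network recovery from voter model dynamics," arXiv:2504.04748, 2025.

[5] S. L. Dettmer, H. C. Nguyen and J. Berg, "Network inference in the non-equilibrium steady state," arXiv:1607.07715, 2016.

[6] W. C. Young, K. Y. Yeung and A. E. Raftery, "Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks," *Statistical Modelling*, vol. 19, 2019.

[7] B. Liu, "Identifiability of VAR(1) model in a stationary setting," arXiv:2504.03466, 2025.

[8] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons and E. Robeva, "Identifiability in graphical discrete Lyapunov models," arXiv:2601.21818, 2026.

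[9] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," arXiv:2603.17142, 2026.

[10] R. Silva, R. Scheines, C. Glymour and P. Spirtes, "Learning the structure of linear latent variable models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[11] M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning latent tree graphical models," *J. Mach. Learn. Res.*, vol. 12, 2011.

[12] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[13] A. Anandkumar, D. Hsu, A. Javanmard and S. M. Kakade, "Learning linear Bayesian networks with latent variables," in *Proc. ICML*, 2013.

[14] S. Arora, A. Bhaskara, R. Ge and T. Ma, "Provable bounds for learning some deep representations," in *Proc. ICML*, 2014.

[15] S. Janson, "The probability that a random multigraph is simple. II," *J. Appl. Probab.*, vol. 51A, 2014.

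[16] J. R. Stallings, "Topology of finite graphs," *Invent. Math.*, vol. 71, 1983.

[17] E. M. Luks, "Isomorphism of graphs of bounded valence can be tested in polynomial time," *J. Comput. System Sci.*, vol. 25, 1982.

[18] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," *Amer. Math. Soc. Transl. Ser. 2*, vol. 177, 1996.
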